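# High-Dimensional Noise Straightens Positive-Frequency Filament Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filament plot draws a point of $\mathbb R^d$ as a space curve whose Bishop curvature is an optimally smooth 2D Andrews plot. Optimality gives the $k$th score the frequency $w_kk$ and leaves the signs $w_k=\pm1$ free. We ask what the plot shows as $d\to\infty$. Suppose the scores are a square-summable signal plus nonzero, independent, centered noise with uniformly bounded moments and variances $v_k$. We prove that the filament has a non-deterministic limit in probability exactly when $\sum w_kv_k/k$ converges, and that this limit determines every score. For Strawn's choice $w_k=1$, divergence of the series makes the filament converge to a straight segment, whatever the signal. For Strawn's signs and phases and independent $N(0,\sigma^2)$ scores, we prove two finer results. With $\sigma$ fixed, the filaments form a planar fan of angular standard deviation asymptotic to $\sqrt{2/\log d}$. With $\sigma/\log d\to\lambda\in(0,\infty)$, the tangent of the first half of the filament converges in law to spherical Brownian motion with generator $\lambda^2\Delta/4$.

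**Keywords:** filament plot, Bishop frame, Lévy area, rough path, worm-like chain

## 1. Introduction

A lossless visualization is most valuable when the data have too many features for a scatterplot. Andrews plots [1] represent each data point by a trigonometric polynomial and preserve distances in every dimension. Strawn [14, 15] found the smoothest planar versions of these plots and used them as curvature data for unit-length space curves, called filaments. The filaments spread apart in space, which makes them easier to distinguish.

The second step is nonlinear, so it is natural to ask whether it tolerates many features. *Does a filament plot settle down as more noisy scores are included, and does it still show the data?*

The $k$th score alone produces a ripple of size about $k^{-2}$, which suggests that late scores are harmless. However, each ripple also twists the frame about the tangent, at a rate of order $1/k$. The direction of this twist depends on the sign of the frequency and not on the sign of the score. The twists can therefore accumulate.

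**Summary of contributions.**

1. For a signal plus independent noise, we give a necessary and sufficient condition for the filaments to converge to a lossless limit (Theorem 1).
2. When the accumulated twist tends to infinity, the filament forgets the signal. If all frequencies are positive, it also becomes straight (Theorem 2). Alternating the signs prevents this for non-increasing variances, at no cost in smoothness.
3. For Strawn's parameters and white Gaussian scores, we find the fluctuations about the segment (Theorem 3). We also show that bending returns at amplitude of order $\log d$, and we identify the limit there (Theorem 4).

**Organization.** Section 2 gives background and Section 3 states the results. Section 4 proves Theorems 1 and 2, Section 5 proves Theorem 3, and Section 6 proves Theorem 4. Section 7 lists open questions.

## 2. Background and preliminaries

### 2.1 Filament plots

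Identify $z=z_1+iz_2\in\mathbb C$ with $z_1\mathbf e_2+z_2\mathbf e_3\in\mathbb R^3$. Define skew-symmetric matrices by $A(z)=z\mathbf e_1^T-\mathbf e_1z^T$ and $Ju=\mathbf e_1\times u$. Then

$$[A(z),A(y)]=\operatorname{Im}(\bar zy)J,\qquad e^{\theta J}A(z)e^{-\theta J}=A(e^{i\theta}z).\tag{1}$$

Let $x_1,x_2,\dots$ be the principal component scores of a data point. Strawn showed that the maps

$$\Phi_d[x](t)=\sqrt2\sum_{k=1}^d x_k\,\omega_{k,d}\,e^{2\pi i w_kkt},\qquad w_k=\pm1,\quad |\omega_{k,d}|=1,$$

minimize the mean quadratic variation among isotropic isometries into mean-zero periodic curves. To make the time slices nearly projections, he chose

$$w_k=1,\qquad \omega_{k,d}=e^{2\pi ik^2/4d}.\tag{2}$$

We allow any fixed sequence of signs, and any phases such that $\omega_{k,d}$ has a limit $\omega_k$ for each $k$. The filament $\gamma_d[x]$ is defined on $[0,1]$ by the Bishop frame equations [2]:

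$$F'=F\,A(\Phi_d[x]),\qquad F(0)=\mathrm{Id},\qquad \gamma_d[x](t)=\int_0^tF(s)\mathbf e_1\,ds.$$

### 2.2 The data model

We regard the principal axes as fixed and take $x=h+\xi$. The signal $h\in\ell^2$ is deterministic. The noise variables $\xi_k$ are independent and centered, with $\sup_k\mathbb E|\xi_k|^q<\infty$ for every $q$. Their variances $v_k$ are not all zero. The *twist* is

$$a_d=\sum_{k=1}^d\frac{w_kv_k}{2\pi k}.$$

We write $[d]=\{1,\dots,d\}$, and $h^{(m)}$ for $h$ with the entries after the $m$th set to zero. For random variables, $\|\cdot\|_q$ is the $L^q$ norm, and $O_P$ denotes a bound in probability. The constants in $\lesssim$ do not depend on $d$.

### 2.3 Related work

The results in [14, 15] on large $d$ concern the linear map $\Phi_d$. The later work of Rimerman and Strawn [13] also treats linear plots. We know of no earlier limit theorem for filament plots.

That the area of a rapidly oscillating input produces a Lie bracket term is a basic fact of rough path theory [6, 11]. Friz, Gess, Gulisashvili and Riedel [5] construct rough paths from Gaussian Fourier series with independent components. The two components of $\Phi_d[x]$ are dependent, and this dependence causes the twist.

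The closest results we know are those of Friz, Gassiat and Lyons [4] on a finite area correction, and of Bruned, Chevyrev and Friz [3] on divergent ones. The latter obtain convergence by subtracting the divergence. A filament plot subtracts nothing, so we must describe the unrenormalized solution. In this respect Theorem 2 resembles the triviality theorem of Hairer, Ryser and Weber [7].

Two changes of frame used below are classical. The exchange of a constant twist for a frequency shift is familiar from Hasimoto's transform [8] and from the AC Stark shift in physics. The change in Section 5.2 is the radial gauge.

## 3. Main results

Convergence of filaments means convergence in $C^1([0,1];\mathbb R^3)$, unless stated otherwise.

**Theorem 1.** *In the model of Section 2.2, the following are equivalent.*

- *(a) The sequence $a_d$ has a finite limit.*
- *(b) The filament $\gamma_d[x]$ converges in probability to a non-deterministic curve.*
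- *(c) The filament converges in probability to a curve $\gamma$, and $x=\mathcal R(\gamma)$ almost surely, for a map $\mathcal R$ that depends only on the signs and the limiting phases.*

**Theorem 2.** *In the same model, suppose $|a_d|\to\infty$.*

- *(i) The difference $\gamma_d[h+\xi]-\gamma_d[\xi]$ tends to zero in probability. So does $\gamma_d[x]-\gamma_d[x-x^{(m)}]$, for every fixed $m$.*
- *(ii) If $w_k=1$ for all $k$, then $\gamma_d[x]$ converges in probability to the segment $t\mapsto t\mathbf e_1$.*

**Example 1 (a noise floor).** If $\inf_kv_k>0$, the choice (2) gives $a_d\asymp\log d$. Any fixed number of data points, with arbitrary signals in $\ell^2$, are drawn in the limit as the same segment.

**Example 2 (alternating signs).** Keep the phases in (2) and set $w_k=(-1)^k$. If $v_k$ is non-increasing, then $a_d$ converges by the alternating series test, so the limit is lossless. This map is still optimally smooth.

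It also remains an approximate tour. The squared singular values of its time slices, divided by $d$, are $1\pm d^{-1}|\sum_k\omega_{k,d}^2e^{4\pi iw_kkt}|$. Put $S(\theta)=\sum_{k\le d}\omega_{k,d}^2e^{2\pi ik\theta}$. The sum equals $S(2t)$ for (2), and for alternating signs it equals

$$\tfrac12\big[S(2t)+S(2t+\tfrac12)+S(-2t)-S(-2t+\tfrac12)\big].$$

Hence the uniform error at most doubles.

For the next two results, we use (2) and the scores $x_k=\sigma g_k$, where the $g_k$ are independent standard normal variables. We abbreviate $\gamma_d=\gamma_d[x]$.

**Theorem 3.** *Fix $\sigma>0$, and let $N$ be standard normal. Then, in law in $C([0,1];\mathbb R^3)$,*

$$\sqrt{\log d}\,\big(\gamma_d(t)-t\mathbf e_1\big)\ \longrightarrow\ \sqrt2\,N\,t\,\mathbf e_3 .$$

To first order, the plot is thus a fan of segments in one plane. Its width does not depend on $\sigma$, so multiplying the data by a constant does not open it. The next theorem identifies the magnification that restores bending.

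**Theorem 4.** *Let $\sigma=\sigma_d$ satisfy $\inf_d\sigma_d>0$ and $\sigma_d/\log d\to\lambda\in[0,\infty)$. Then $\gamma_d'$ converges in law in $C([0,\frac12];S^2)$ to the diffusion with generator $\frac{\lambda^2}{4}\Delta_{S^2}$ started at $\mathbf e_1$. Moreover, there are random reflections $R_d$ such that*

$$\sup_t|\gamma_d'(1-t)-R_d\gamma_d'(t)|\to0\quad\text{in probability}.$$

*In particular, the filament converges to the segment if and only if $\lambda=0$.*

A curve whose tangent is a spherical Brownian motion is a Kratky–Porod worm-like chain [10]. Here its persistence length is $2/\lambda^2$.

## 4. The twist and its consequences

### 4.1 Frames driven by rough paths

A *driver* $\mathbf X=(X,Y)$ consists of a complex function $X_{st}$ and a real function $Y_{st}$, defined for $0\le s\le t\le1$, such that

$$X_{su}=X_{st}+X_{tu},\qquad Y_{su}=Y_{st}+Y_{tu}+\tfrac12\operatorname{Im}(\overline{X_{st}}X_{tu}),$$

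$$\|\mathbf X\|:=\sup_{s<t}\frac{|X_{st}|}{(t-s)^{2/5}}+\sup_{s<t}\frac{|Y_{st}|}{(t-s)^{4/5}}<\infty.$$

This is a weakly geometric rough path with area $Y$. For real $r$, let $\mathbf X+r$ denote the driver $(X_{st},Y_{st}+r(t-s))$.

**Lemma 5 (Lyons).** *Each driver has a unique continuous frame $V:[0,1]\to SO(3)$ with $V_0=\mathrm{Id}$ and*

$$V_s^{-1}V_t=e^{A(X_{st})}e^{Y_{st}J}+O\big((t-s)^{6/5}\big).\tag{3}$$

*The frames of two drivers satisfy $\|V-\tilde V\|_\infty\le C(1+\|\mathbf X\|+\|\tilde{\mathbf X}\|)^3\|\mathbf X-\tilde{\mathbf X}\|$.*

**Proof.** For drivers of norm at most one, this is the existence and Lipschitz continuity theorem for rough differential equations [11], [6, Chapter 8]. In general, divide $[0,1]$ into $\lceil(1+\|\mathbf X\|+\|\tilde{\mathbf X}\|)^{5/2}\rceil$ equal intervals and rescale each to unit length. The rescaled drivers have norm at most one, and errors in a product of orthogonal matrices at most add. ∎

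We call $V\mathbf e_1$ the *tangent* of the driver. For smooth $\psi$ and constant $r$, the solution of $V'=V(A(\psi)+rJ)$ satisfies (3) with

$$X_{st}=\int_s^t\psi,\qquad Y_{st}=\frac12\int_s^t\operatorname{Im}\big(\overline{X_{su}}\,\psi(u)\big)\,du+r(t-s).$$

We call this the driver of $(\psi,r)$.

Now take distinct integers $n_k$ and arbitrary unimodular numbers $\omega_k$. For a finite set $S$ and a finitely supported $h$, let $\mathbf X(S,h)$ be the driver of

$$\psi=\sqrt2\sum_k\big(h_k+1_S(k)\xi_k\big)\omega_ke^{2\pi in_kt},\qquad r=-\sum_{k\in S,\ n_k\ne0}\frac{v_k}{2\pi n_k}.$$

**Lemma 6.** *The following hold, with $C$ depending only on the moment bounds and on a bound for the $\ell^2$ norms of $h$ and $h'$.*

- *(i) $\mathbb E\|\mathbf X(S,h)\|\le C$.*
- *(ii) $\mathbb E\|\mathbf X(S,h)-\mathbf X(S,h')\|\le C\|h-h'\|_{\ell^2}$.*
- *(iii) If $(S,h)$ and $(S',h')$ agree at every $k$ with $|n_k|<K$, where $K\ge1$, then $\mathbb E\|\mathbf X(S,h)-\mathbf X(S',h')\|\le CK^{-1/20}$.*

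**Proof.** Put $\tau=t-s$ and $y_k=h_k+1_S(k)\xi_k$, and define

$$\alpha_n=\int_s^te^{2\pi inu}du,\qquad\beta_{mn}=\iint_{s<u'<u<t}e^{2\pi i(nu-mu')}du'\,du.$$

Then $X_{st}=\sqrt2\sum y_k\omega_k\alpha_{n_k}$ and $Y_{st}=y^TBy+r\tau$, where $B_{jk}=\operatorname{Im}(\bar\omega_j\omega_k\beta_{n_jn_k})$.

Parseval's identity gives $\sum|\alpha_n|^2=\tau$ and $\sum|\beta_{mn}|^2=\tau^2/2$. Using also $|\alpha_n|\le1/|n|$, and Parseval's identity in one variable for $\beta$, we get

$$\sum_{|n|\ge K}|\alpha_n|^2\lesssim\min(\tau,K^{-1}),\qquad\sum_{\max(|m|,|n|)\ge K}|\beta_{mn}|^2\lesssim\tau\min(\tau,K^{-1}).$$

Whittle's inequalities [16] bound the $L^q$ norm of a linear form, or a centered quadratic form, in $\xi$ by $C_q$ times the $\ell^2$ norm of its coefficients. So for any matrix $B$,

$$\Big\|y^TBy-\sum_{k\in S}B_{kk}v_k\Big\|_q\le C_q\|B\|_{HS}.\tag{4}$$

For our matrix, the diagonal entries are given by $\operatorname{Im}\beta_{00}=0$ and

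$$\operatorname{Im}\beta_{nn}=\frac{\tau}{2\pi n}-\frac{\sin2\pi n\tau}{(2\pi n)^2}\qquad(n\neq0).\tag{5}$$

The first terms cancel $r\tau$. The absolute values of the second terms sum to $O(\tau^{0.9}K^{-0.1})$ over $|n|\ge K$. Consequently

$$\|X_{st}\|_q\lesssim\tau^{0.45},\qquad\|Y_{st}\|_q\lesssim\tau^{0.9}.$$

In (ii), the differences satisfy these bounds with an extra factor $\|h-h'\|_{\ell^2}$, because the terms quadratic in $\xi$ cancel. In (iii), they do so with an extra factor $K^{-1/20}$, because the terms involving only frequencies $|n|<K$ cancel.

Kolmogorov's criterion for rough paths and their differences [6, Theorems 3.1 and 3.3] turns these estimates into the corresponding bounds on expected Hölder norms, for any exponent below $0.45-1/q$. Take $q>20$. ∎

### 4.2 Proof of Theorem 2

For an integer $M$, the frame $V=Fe^{-2\pi MtJ}$ has the same tangent as $F$. By (1),

$$V'=V\big(A(e^{2\pi iMt}\Phi_d[x])-2\pi MJ\big).$$

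Its driver is therefore $\mathbf X([d],h^{(d)})+r(M)$, formed with the frequencies $n_k=w_kk+M$, where

$$r(M)=\sum_{k\le d,\ n_k\neq0}\frac{v_k}{2\pi n_k}-2\pi M.$$

The sequence $1/n$, set to zero at $n=0$, has bounded variation on $\mathbb Z$. Hence $|r(M+1)-r(M)|\le C$, uniformly in $d$. Also $r(0)=a_d$, and $r(M)\to\mp\infty$ as $M\to\pm\infty$.

We can therefore choose $M=M_d$, of the same sign as $a_d$, with $|r(M)|\le C$. Since $|a_d|\le C+C|M|$, we have $|M|\to\infty$.

The resulting drivers are bounded in probability, so by Lemma 5 it suffices to compare drivers. For fixed $m$ and large $d$, Lemma 6 gives

$$\mathbb E\|\mathbf X([d],h^{(d)})-\mathbf X([d],0)\|\lesssim\|h-h^{(m)}\|_{\ell^2}+(|M|-m)^{-1/20}.$$

Letting $d\to\infty$ and then $m\to\infty$ proves the first claim of (i). Deleting the first $m$ scores, with the same $M$, changes $\mathbf X$ by $O_P(|M|^{-1/20})$ and changes $r(M)$ by $O(1/|M|)$. This proves the second claim.

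In (ii) we have $M\to+\infty$ and $n_k>M$ for all $k$. Lemma 6(iii) shows that $\mathbf X([d],h^{(d)})$ tends to $\mathbf X(\emptyset,0)=0$. The driver $0+r(M)$ has the frame $e^{r(M)tJ}$, whose tangent is $\mathbf e_1$. ∎

### 4.3 Proof of Theorem 1

**Lemma 7.** *If two drivers have the same tangent, there is a continuous real function $\theta$ with $\theta_0=0$ and*

$$\tilde X_{st}=e^{-i\theta_s}X_{st}+O((t-s)^{6/5}),\qquad\tilde Y_{st}=Y_{st}+\theta_t-\theta_s+O((t-s)^{6/5}).$$

**Proof.** The frames satisfy $\tilde V=Ve^{\theta J}$ for such a $\theta$. Substitute this into (3) and use (1). The conclusion follows because $(z,y)\mapsto e^{A(z)}e^{yJ}$ is a diffeomorphism near the origin. ∎

Take $n_k=w_kk$ and the phases $\omega_{k,d}$. The frame $F$ has the driver $\mathbf X([d],h^{(d)})+a_d$. Each fixed truncation $\mathbf X([m],h^{(m)})$ converges as $d\to\infty$, because the phases converge. By Lemma 6(iii), $\mathbf X([d],h^{(d)})$ converges in $L^1$ to a driver $\mathbf X^\infty$.

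Along any subsequence with $a_d\to a$, the tangents therefore converge uniformly in probability to the tangent of $\mathbf X^\infty+a$. The Fourier coefficient of $t\mapsto X^\infty_{0t}$ at $n_k$ is $\sqrt2x_k\omega_k/(2\pi in_k)$, so $X^\infty$ determines $x$.

**(a) implies (c).** Call a driver *untwisted* if, for every dyadic rational $t\in[0,1]$,

$$\sum_{0\le i<t/\tau}Y_{i\tau,(i+1)\tau}\to0\qquad\text{as }\tau=2^{-j}\to0.\tag{6}$$

If two untwisted drivers have the same tangent, summing the second relation in Lemma 7 gives $\theta=0$. Summing the first then gives $\tilde X=X$. We define $\mathcal R(\gamma)$ by reading the scores from the unique untwisted driver with tangent $\gamma'$, when there is one, and set it to zero otherwise.

It remains to show that $\mathbf X^\infty+a$ is almost surely untwisted. For finite $d$, the sum in (6) is a quadratic form in $x$. Its entries are bounded by the Fourier coefficients of a union of triangles of total area at most $\tau/2$. By (4), (5) and Fatou's lemma, the sum for $\mathbf X^\infty+a$ lies within $C\tau^{1/2}$ in $L^2$ of

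$$t\sum_{k\ge1}\frac{w_kv_k}{2\pi k}\Big(1-\frac{\sin2\pi k\tau}{2\pi k\tau}\Big).$$

Fix $m$ and $R$, and let $\tau\to0$. The terms with $k\le m$ tend to zero. Summation by parts bounds the sum over $m<k\le R/\tau$ by $C_R\sup_{k\ge m}|a_k-a|$. The remaining terms sum to $o(1)+O(1/R)$. Letting $m\to\infty$ and then $R\to\infty$ shows that the series tends to zero. The Borel–Cantelli lemma now gives (6).

**(c) implies (b).** This holds because $x$ is not deterministic.

**(b) implies (a).** Suppose $|a_d|\to\infty$ along a subsequence. The proof of Theorem 2(i) applies along it, so the limit is measurable with respect to $(\xi_k)_{k>m}$ for every $m$. The zero–one law then contradicts (b). Thus $a_d$ is bounded.

Suppose it has two limit points $a\ne\tilde a$. Then $\mathbf X^\infty+a$ and $\mathbf X^\infty+\tilde a$ almost surely have the same tangent. Lemma 7 gives $\theta_t=(\tilde a-a)t$ and

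$$(1-e^{-i\theta_s})X^\infty_{st}=O((t-s)^{6/5}).$$

So the continuous function $X^\infty_{0t}$ is locally constant off a finite set, and hence vanishes. This forces $x=0$ almost surely, a contradiction. ∎

**Discussion.** In the rotating frame, bounded noise bends the curve only through frequencies near zero. A twist generated by positive frequencies shifts all of them away from zero.

## 5. Fluctuations about the segment

In this section and the next, we assume (2) and $x_k=\sigma g_k$. We put $L=\log d$, assume $1\lesssim\sigma\lesssim L$, and take $d$ large. Fix

$$\delta=1/100,\qquad K=\lceil L^{300}\rceil.$$

If two frames satisfy $V'=VB$ and $\tilde V'=\tilde V\tilde B$ with the same initial value, then

$$(V\tilde V^{-1})'=(V\tilde V^{-1})\,\tilde V(B-\tilde B)\tilde V^{-1},\qquad\text{so}\quad\|V-\tilde V\|_\infty\lesssim\int|B-\tilde B|.\tag{7}$$

### 5.1 Truncation and rotation

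Let $\psi^0=\sqrt2\sigma\sum_{k\le K}g_ke^{2\pi ikt}$, and let $\hat F$ be the frame of $(\psi^0,a_d-a_K)$. We claim that

$$\|F-\hat F\|_\infty=O_P(L^{-4}).\tag{8}$$

First truncate while keeping the phases (2). Apply Lemma 6 to $g$, and multiply $X$ by $\sigma$ and $Y$ by $\sigma^2$. Since $a_d\lesssim L^3$, both drivers have norm $O_P(L^3)$, and their distance is $O_P(L^2K^{-1/20})$. Lemma 5 bounds the error by $O_P(L^{9+2-15})$. By (7), replacing the first $K$ phases by one costs a further $O_P(\sigma K^3/d)$. This proves (8).

Let $c$ be the unique positive solution of

$$c=a_d-a_K+b,\qquad b=\sum_{k\le K}\frac{\sigma^2}{\nu_k},\qquad\nu_k=2\pi k+c.$$

Then $a_d-a_K\le c\le a_d$, so $c\sim\sigma^2L/2\pi$ and $L\lesssim c\lesssim L^3$. Define

$$\Gamma_t=\sqrt2\sigma\sum_{k\le K}g_k\frac{e^{i\nu_kt}}{i\nu_k},\qquad\psi=\Gamma'=e^{ict}\psi^0.$$

The frame $V=\hat Fe^{-ctJ}$ satisfies $V'=V(A(\psi)-bJ)$. The path $\Gamma$ is small:

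$$\varepsilon^2:=\mathbb E|\Gamma_t|^2=2\sigma^2\sum_{k\le K}\nu_k^{-2}\sim\frac{\sigma^2}{\pi c}\sim\frac2L.\tag{9}$$

We also have $\|\psi_t\|_q\lesssim\sigma\sqrt K\lesssim L^{151}$. Taking $q$ large in the inequality $\sup|\Gamma|^q\le|\Gamma_0|^q+q\int|\Gamma|^{q-1}|\psi|$ gives

$$\sup_t|\Gamma_t|=O_P(L^\delta\varepsilon).\tag{10}$$

### 5.2 Removing the oscillation

We use the Malliavin derivative $D$, its adjoint $D^*$, and the Gaussian Sobolev norms $\|\cdot\|_{1,q}$ [12]. For a real Gaussian variable $\chi=D^*\kappa$, the Wick product is

$$U\diamond\chi=D^*(U\kappa)=U\chi-\langle DU,\kappa\rangle.$$

It is bilinear and has mean zero. For a one-form $f_z(y)=f_1(z)y_1+f_2(z)y_2$ on the plane, we write

$$f(\Gamma)\diamond\psi=\sum_jf_j(\Gamma)\diamond\psi_j=f_\Gamma(\psi)-\sum_{i,j}\partial_if_j(\Gamma)\,\mathbb E[\Gamma_i\psi_j].\tag{11}$$

Here the indices $i,j\in\{1,2\}$ refer to real and imaginary parts.

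Put $G(z)=e^{A(z)}$, and define

$$\mathcal J(z)=G(z)JG(z)^{-1}=\cos|z|\,J-\frac{\sin|z|}{|z|}A(iz),\qquad\Omega_z(y)=\operatorname{Im}(\bar zy)\int_0^1r\,\mathcal J(rz)\,dr.$$

**Proposition 8.** *Let $W'=W\,(\Omega(\Gamma)\diamond\psi)$ and $W_0=\mathrm{Id}$. Then, uniformly on $[0,1]$,*

$$\gamma_d'(t)=G(\Gamma_0)^{-1}W_t\,G(\Gamma_t)\mathbf e_1+O_P(L^{\delta-1}).$$

**Proof.** Write $\mathrm{ad}=[A(z),\cdot\,]$. By (1), the derivative in $r$ of

$$re^{r\,\mathrm{ad}}A(y)-\int_0^re^{u\,\mathrm{ad}}A(y)\,du$$

is $r\operatorname{Im}(\bar zy)\mathcal J(rz)$. Integrating over $[0,1]$ gives $\Omega_z(y)=GA(y)G^{-1}-(\partial_yG)G^{-1}$. So $U=VG(\Gamma)^{-1}$ satisfies

$$U^{-1}U'=\Omega_\Gamma(\psi)-b\,\mathcal J(\Gamma).$$

Direct differentiation gives

$$\partial_1\Omega_2-\partial_2\Omega_1=\int_0^1\partial_r\big(r^2\mathcal J(rz)\big)dr=\mathcal J(z).$$

Since $\mathbb E[\bar\Gamma\psi]=2ib$, the matrix $\mathbb E[\Gamma_i\psi_j]$ equals $\left(\begin{smallmatrix}0&b\\-b&0\end{smallmatrix}\right)+O(|\mathbb E[\Gamma\psi]|)$. By (11),

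$$U^{-1}U'=\Omega(\Gamma)\diamond\psi+O\big((1+|\Gamma|)\,|\mathbb E[\Gamma\psi]|\big).$$

Let $|u|_{\mathbb T}$ denote the distance from $u$ to $\mathbb Z$. Summation by parts gives

$$|\mathbb E[\Gamma_t\psi_t]|\lesssim\sigma^2c^{-1}\min(K,|2t|_{\mathbb T}^{-1}),$$

and the integral of this bound is $O(\varepsilon^2\log L)$. Now apply (7) and (8). ∎

Write $\Omega=f^{(1)}J+A(f^{(2)})$. The one-form $f^{(m)}$ is smooth, has polynomially bounded derivatives, and vanishes to order $m$ at the origin. Set

$$Z^{(m)}_t=\int_0^tf^{(m)}(\Gamma)\diamond\psi,\qquad Z=Z^{(1)}J+A(Z^{(2)}).$$

Then $dW=W\,dZ$ and $d(W\mathbf e_1)=W\,dZ^{(2)}$. We write $Z_I$ for the increment of $Z$ over an interval $I$.

### 5.3 Variation estimates

**Lemma 9.** *For $q\ge2$ and $j=1,2$,*

$$\Big\|\int_IU_t\diamond\psi_j(t)\,dt\Big\|_q\le C_q\,\sigma\Big(\int_I\|U_t\|_{1,q}^2\,dt\Big)^{1/2}.$$

*In particular, if a smooth one-form $f$ has polynomially bounded derivatives and vanishes to order $m$ at the origin, then $\|\int_If(\Gamma)\diamond\psi\|_q\lesssim\sigma\varepsilon^m|I|^{1/2}$.*

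**Proof.** Write $\psi_j(t)=D^*\kappa_t$. By Bessel's inequality, the operator $\varphi\mapsto\int\varphi(t)\kappa_t\,dt$ has norm at most $\sqrt2\sigma$ on $L^2([0,1])$. The same bound holds for Hilbert-valued $\varphi$. Apply it to $U$ and $DU$, and use Minkowski's inequality together with Meyer's inequality $\|D^*u\|_q\le C_q\|u\|_{1,q}$ [12, Section 1.5]. For the last claim, note that $\|f(\Gamma_t)\|_{1,q}\lesssim\varepsilon^m$. ∎

Fix $p<2$ by $1/p=1/2+\delta/400$, and let $[U]_I$ denote the $p$-variation seminorm of a path $U$ on $I$.

**Lemma 10.** *Let $U$ be a continuous, piecewise $C^1$ random path on $I\subset[0,1]$, and let $q\ge2$. Suppose $\sup_t\|U_t'\|_q\lesssim L^{200}B$. Suppose also that each partition $\mathcal D_j$ of $I$ into $2^j$ equal intervals satisfies*

$$\Big\|\Big(\sum_{I'\in\mathcal D_j}|U_{I'}|^2\Big)^{1/2}\Big\|_q\lesssim B|I|^{1/2}.$$

*Then $\|[U]_I\|_q\lesssim L^\delta B|I|^{1/2}$.*

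**Proof.** Up to endpoints, every subinterval is a union of dyadic intervals, with at most two from each level. The inequalities of Minkowski and Hölder give

$$[U]_I\le2\sum_j2^{j\delta/400}\Big(\sum_{I'\in\mathcal D_j}|U_{I'}|^2\Big)^{1/2}.$$

The $L^q$ norm of the square root is $\lesssim B|I|^{1/2}\min(1,2^{-j/2}L^{200})$. Summing over $j$ proves the claim. ∎

Lemmas 9 and 10 yield

$$\|Z^{(m)}_I\|_q\lesssim\sigma\varepsilon^m|I|^{1/2},\qquad\|[Z^{(m)}]_I\|_q\lesssim L^\delta\sigma\varepsilon^m|I|^{1/2}.\tag{12}$$

Young's inequality [17] states that $|\int_s^t(U-U_s)\,dZ|\le C[U]_I[Z]_I$ for $I=[s,t]$. It implies

$$\Big[\int U\,dZ\Big]_I\le C\big(\|U\|_\infty+[U]_I\big)[Z]_I.\tag{13}$$

Applied to $dW=W\,dZ$, this gives $|W_t-W_s|\lesssim[Z]_I$ when $[Z]_I$ is small. Otherwise the same bound is trivial, because $W$ is orthogonal. Since $[Z]_I^p$ is superadditive in $I$, it follows that $[W]_I\lesssim[Z]_I$. A second use of Young's inequality gives

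$$|W_s^{-1}W_t-\mathrm{Id}-Z_I|\lesssim[Z]_I^2,\qquad|W_s^{-1}W_t\mathbf e_1-\mathbf e_1-Z^{(2)}_I|\lesssim[Z]_I[Z^{(2)}]_I.\tag{14}$$

### 5.4 Proof of Theorem 3

Let $\sigma$ be fixed. By (12) and (14), uniformly in $t$,

$$W=\mathrm{Id}+O_P(L^\delta\varepsilon),\qquad W\mathbf e_1=\mathbf e_1+O_P(L^\delta\varepsilon^2).$$

Proposition 8 and (10) then give

$$\gamma_d'(t)=\mathbf e_1+\Gamma_t-\Gamma_0+O_P(L^{2\delta-1}).$$

We have $\sup_t|\int_0^t\Gamma|\lesssim\sum|g_k|\nu_k^{-2}=O_P(1/L)$. Also $-\Gamma_0=i\varepsilon N_d$, where $N_d$ is standard normal. Integrating,

$$\gamma_d(t)=t\mathbf e_1+\varepsilon N_d\,t\,\mathbf e_3+O_P(L^{2\delta-1})$$

uniformly in $t$. The theorem follows from (9). ∎

## 6. The critical amplitude

We first prove the reflection statement in Theorem 4. Let $\Sigma=\operatorname{diag}(1,-1,1)$. We have $\psi^0(1-t)=\overline{\psi^0(t)}$, $\Sigma A(z)\Sigma=-A(\bar z)$ and $\Sigma J\Sigma=-J$. So $\hat F(1-t)\Sigma$ solves the same equation as $\hat F(t)$, and

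$$\hat F(1-t)\Sigma=R_d\hat F(t),\qquad R_d=\hat F(\tfrac12)\,\Sigma\,\hat F(\tfrac12)^{-1}.$$

Applying this to $\mathbf e_1$ and using (8) proves the statement.

By Proposition 8 and (10), it remains to find the limit of $W\mathbf e_1$ on $[0,\frac12]$. The bending term $Z^{(2)}$ has size $\sigma\varepsilon^2\lesssim1$. The random twist $Z^{(1)}$, however, has size $\sigma\varepsilon$, which can be of order $L^{1/2}$. We handle it by comparing $W$ with a product of independent rotations.

### 6.1 Independent blocks

Let $n$ be the power of two in $[L^{3/2},2L^{3/2})$, and divide $[0,\frac12]$ into equal blocks $I_1,\dots,I_n$.

Extend $(g_k)$ to an independent standard normal sequence indexed by $\mathbb Z$. For $\varphi\in L^2(\mathbb R/\mathbb Z)$, set

$$\Xi(\varphi)=\sum_{k\in\mathbb Z}g_k\int\varphi(u)e^{2\pi iku}du.$$

Then $\mathbb E|\Xi(\varphi)|^2=\int|\varphi|^2$ and $\mathbb E\,\Xi(\varphi)^2=\int\varphi(u)\varphi(-u)\,du$. Thus the restriction of $\Xi$ to $[0,\frac12]$ is a circular complex white noise. Moreover,

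$$\Gamma_t=e^{ict}\,\Xi(Q(t-\cdot)),\qquad\psi_t=e^{ict}\,\Xi(P(t-\cdot)),$$

where $Q(u)=\sqrt2\sigma\sum_{k=1}^Ke^{2\pi iku}/(i\nu_k)$ and $P(u)=\sqrt2\sigma\sum_{k=1}^Ke^{2\pi iku}$.

For each $j$, let $\Xi_j$ agree with $\Xi$ on $I_j$ and be a fresh, independent circular white noise elsewhere. On $I_j$, define $(\tilde\Gamma,\tilde\psi)$ by the same formulas with $\Xi_j$ in place of $\Xi$. The blocks of this process are independent. On each block it is the stationary process obtained by replacing the $g_k$ with standard complex normal variables.

Define $\tilde Z^{(m)}$, $\tilde Z$ and $\tilde W$ from $(\tilde\Gamma,\tilde\psi)$ as before, and put $\tilde T=\tilde W\mathbf e_1$. By independence of the blocks, the Bessel bound in Lemma 9 holds for $\tilde\psi$. Hence (12) and (14) hold for these processes too.

**Lemma 11.** *For $m=1,2$ and every partition $\mathcal D$ of $[0,\frac12]$ into $2^j$ equal intervals,*

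$$\sum_{I\in\mathcal D}\mathbb E\big|Z^{(m)}_I-\tilde Z^{(m)}_I\big|^2\lesssim n\,\varepsilon^{2m+2}\log^2L.$$

**Proof.** Put $\chi=\psi-\tilde\psi$, and let $\rho_t$ be the distance from $t$ to the endpoints of its block. Summation by parts gives $|Q(u)|\lesssim\sigma/(c|u|_{\mathbb T})$ and $|P(u)|\lesssim\sigma/|u|_{\mathbb T}$. Also $\int|Q|^2=\varepsilon^2$ and $\int|P|^2=2\sigma^2K$. Since the two noises agree on the block,

$$\mathbb E|\Gamma_t-\tilde\Gamma_t|^2\lesssim\frac{\varepsilon^2}{1+c\rho_t},\qquad\mathbb E|\chi_t|^2\lesssim\sigma^2\min(K,\rho_t^{-1}).\tag{15}$$

The integrals of these bounds over $[0,\frac12]$ are $O(n\varepsilon^2c^{-1}\log L)$ and $O(n\sigma^2\log L)$, respectively.

Write $f=f^{(m)}$ and $\mu=\mathbb Ef(\tilde\Gamma_t)$. The latter is constant in $t$ and of size $O(\varepsilon^m)$. The derivative of $Z^{(m)}-\tilde Z^{(m)}$ is

$$\big(f(\Gamma)-f(\tilde\Gamma)\big)\diamond\psi+\big(f(\tilde\Gamma)-\mu\big)\diamond\chi+\mu(\chi).$$

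We bound the three contributions separately, using $\sigma^2/c\asymp\varepsilon^2$.

*First term.* The mean value theorem and the equivalence of Gaussian moments give

$$\|f(\Gamma_t)-f(\tilde\Gamma_t)\|_{1,2}\lesssim\varepsilon^{m-1}\|\Gamma_t-\tilde\Gamma_t\|_2.$$

By Lemma 9 and (15), this term contributes $O(n\varepsilon^{2m+2}\log L)$.

*Second term.* Let $U_t$ be a real component of $f(\tilde\Gamma_t)-\mu$. The correlation matrix of $\tilde\Gamma_s$ and $\tilde\Gamma_t$ has operator norm

$$\varrho=\varepsilon^{-2}\big|\mathbb E\,\tilde\Gamma_t\overline{\tilde\Gamma_s}\big|\lesssim(1+c|t-s|)^{-1},$$

again by summation by parts. The $k$th Wiener chaos components of $U_s$ and $U_t$ have correlation at most $\varrho^k$ in absolute value. Since $U_t$ is centered, $|\langle U_s,U_t\rangle_{1,2}|\lesssim\varrho\,\varepsilon^{2m}$.

For either component $\chi_j$, Meyer's inequality and $2|ab|\le a^2+b^2$ give

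$$\mathbb E\Big|\int_IU\diamond\chi_j\Big|^2\lesssim\iint_{I^2}\langle U_s,U_t\rangle_{1,2}\,\mathbb E[\chi_j(s)\chi_j(t)]\,ds\,dt\lesssim\varepsilon^{2m}\frac{\log L}{c}\int_I\mathbb E|\chi|^2.$$

So this term contributes $O(n\varepsilon^{2m+2}\log^2L)$.

*Third term.* It suffices to show that $\sum_I\mathbb E|\int_I\chi|^2\lesssim n\varepsilon^2\log L$. There are three cases.

- Suppose the intervals are unions of blocks. There are at most $n$ of them, and $\mathbb E|\int_I\psi|^2\le4\varepsilon^2$. The integrals of $\tilde\psi$ over the blocks are independent and centered, with variance at most $4\varepsilon^2$. The bound follows.
- If $|I|\le1/c$, use the Cauchy–Schwarz inequality and (15).
- Otherwise $\int_I\chi$ is an increment of $\Gamma-\tilde\Gamma$ within one block, and (15) bounds the sum by $Cn\varepsilon^2\sum_{0\le i\le c}(1+i)^{-1}$. ∎

**Lemma 12.** *We have $\sup_{[0,1/2]}|W-\tilde W|\to0$ in probability.*

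**Proof.** For $I=[s,t]$ within a block, put $\Theta_I=\tilde W_s^{-1}\tilde W_t\mathbf e_1-\mathbf e_1$. Since $|I|\le L^{-3/2}$ and $\mathbb E\tilde Z_I=0$, (12) and (14) give

$$\|\Theta_I-\tilde Z^{(2)}_I\|_4\lesssim L^{2\delta-1/4}|I|^{1/2},\qquad\|\Theta_I\|_4\lesssim|I|^{1/2},\tag{16}$$

$$\big|\mathrm{Id}-\mathbb E[\tilde W_s^{-1}\tilde W_t]\big|\lesssim L^{1+2\delta}|I|.$$

The rotations $\tilde W_s^{-1}\tilde W_t$ over full blocks are independent and identically distributed. Multiplying $\Xi_j$ by $e^{i\theta}$ preserves its law and conjugates the $j$th rotation by $e^{\theta J}$. So the mean rotation is a contraction having $\mathbf e_1$ as an eigenvector, with eigenvalue $1-\frac12\mathbb E|\Theta_{I_j}|^2$.

We have $|u-u'|^2=2(1-u\cdot u')$ for unit vectors and $\|U-U'\|_{HS}^2=2\operatorname{tr}(\mathrm{Id}-U^{-1}U')$ for rotations. Multiplying the means over blocks, we conclude that every dyadic interval $I$ satisfies

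$$\mathbb E|\tilde T_I|^2\lesssim|I|,\qquad\mathbb E|\tilde W_I|^2\lesssim L^{1+2\delta}|I|.$$

On $[0,\frac12]$, Lemmas 10 and 11 now give

$$[\tilde T]=O_P(L^\delta),\qquad[Z^{(1)}-\tilde Z^{(1)}]=O_P(L^{2\delta-1/4}),$$

$$[\tilde W]=O_P(L^{2\delta+1/2}),\qquad[Z^{(2)}-\tilde Z^{(2)}]=O_P(L^{2\delta-3/4}).$$

By (7), $d(W\tilde W^{-1})=W\tilde W^{-1}dH$, where

$$H=\int\tilde WJ\tilde W^{-1}\,d(Z^{(1)}-\tilde Z^{(1)})+\int\tilde W\,A\big(d(Z^{(2)}-\tilde Z^{(2)})\big)\,\tilde W^{-1}.$$

The matrix $\tilde WJ\tilde W^{-1}$ is the cross product with $\tilde T$, so its variation is controlled by $[\tilde T]$ alone. By (13), $[H]=O_P(L^{4\delta-1/4})$. As in Section 5.3, $[W\tilde W^{-1}]\lesssim[H]$, which tends to zero in probability. ∎

### 6.2 The diffusion coefficient

**Lemma 13.** *For a full block $I$, we have $\mathbb E|\Theta_I|^2=(\lambda^2+o(1))|I|$.*

**Proof.** By (16), we may replace $\Theta_I$ by $\tilde Z^{(2)}_I$. If $\lambda=0$, the claim follows from (12). Assume $\lambda>0$, so that $c\asymp L^3$, and drop the tildes.

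From the formula for $\Omega$,

$$f^{(2)}_z(y)=\tfrac16\big(z^2\bar y-|z|^2y\big)+O(|z|^4|y|).$$

By Lemma 9, the remainder contributes $O(\sigma\varepsilon^4|I|^{1/2})$ in $L^2$.

Let colons denote Wick monomials. Circularity gives $\Gamma^2\diamond\bar\psi={:}\Gamma^2\bar\psi{:}$ and $|\Gamma|^2\diamond\psi={:}\Gamma\bar\Gamma\psi{:}+\varepsilon^2\psi$. Hence the main term of $f^{(2)}(\Gamma)\diamond\psi$ is

$$\frac14\,{:}\Gamma^2\bar\psi{:}-\frac d{dt}\Big(\frac1{12}\,{:}\Gamma^2\bar\Gamma{:}+\frac{\varepsilon^2}6\Gamma\Big).$$

The derivative contributes $O(\varepsilon^3)=o(|I|^{1/2})$ in $L^2$. By Wick's formula, the covariance of ${:}\Gamma^2\bar\psi{:}$ at times $t$ and $s$ is $2(\mathbb E\Gamma_t\bar\Gamma_s)^2\,\mathbb E\bar\psi_t\psi_s$. Therefore

$$\mathbb E\Big|\frac14\int_I{:}\Gamma^2\bar\psi{:}\Big|^2=\sigma^6\sum_{j,k,l=1}^K\frac1{\nu_j^2\nu_k^2}\Big|\int_Ie^{i(\nu_j+\nu_k-\nu_l)t}dt\Big|^2.\tag{17}$$

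Summed over all $l\in\mathbb Z$, the last factor gives exactly $|I|$, by Parseval's identity. If $j,k\le K/4$, every $l\notin[K]$ has $|\nu_j+\nu_k-\nu_l|\ge c$, so these values of $l$ account for only $O(1/c)=o(|I|)$. The indices above $K/4$ carry a fraction $O(c/K)$ of $\sum\nu_k^{-2}$. By (9), the quantity (17) is therefore asymptotic to

$$\sigma^6\Big(\frac{\varepsilon^2}{2\sigma^2}\Big)^2|I|\sim\frac{\sigma^2}{L^2}|I|\sim\lambda^2|I|.\qquad∎$$

### 6.3 Proof of Theorem 4

By the conjugation invariance in the proof of Lemma 12, the values of $\tilde T$ at the block endpoints form an isotropic random walk on $S^2$. Let $\Pi$ be its transition operator. For smooth $\varphi$, Taylor's formula, (16) and Lemma 13 give

$$\Pi\varphi-\varphi=\tfrac14\mathbb E|\Theta_I|^2\,\Delta_{S^2}\varphi+O(\mathbb E|\Theta_I|^3)=|I|\Big(\frac{\lambda^2}4\Delta_{S^2}\varphi+o(1)\Big),$$

uniformly on the sphere. Uniform convergence of the rescaled generators on a core implies convergence of Markov chains to the Feller process in Skorokhod space [9, Theorem 19.28].

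By (12) and (14), the oscillation of $\tilde T$ on one block has fourth moment $O(L^{4\delta}n^{-2})$. So the largest oscillation over the $n$ blocks tends to zero in probability. Hence $\tilde T$ converges in law in $C([0,\frac12];S^2)$. Lemma 12, Proposition 8 and (10) transfer this convergence to $\gamma_d'$.

If $\lambda>0$, the limiting tangent is not constant. If $\lambda=0$, it is constant on $[0,\frac12]$, and the reflection statement extends this to $[0,1]$. ∎

**Discussion.** All the shifted frequencies $\nu_k$ exceed $c$, but the combinations $\nu_j+\nu_k-\nu_l$ in (17) can be near zero. The bending at the critical amplitude comes from these interactions among three scores.

## 7. Conclusion and future directions

Mean quadratic variation cannot distinguish between choices of the signs $w_k$, but filament plots of high-dimensional noisy data can. In our model with non-increasing variances, alternating signs give a lossless limit, and equal signs give a single segment whenever $\sum v_k/k=\infty$. The twist grows at most logarithmically in $d$ for bounded variances, so the collapse is slow. We make no claim about how visible it is for a particular dataset.

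**Other score distributions.** Theorems 3 and 4 use Gaussian calculus. Do they hold for all independent scores with equal variances and uniformly bounded moments? What changes when the principal axes are estimated from a sample whose size is comparable to $d$?

**Mixed signs.** If both signs occur infinitely often and $|a_d|\to\infty$, Theorem 2 shows that the signal is lost. Which random curves can then occur as limits in law?

**Larger amplitudes.** Theorem 4 does not cover $\sigma_d/\log d\to\infty$. Is there a range in which the rescaled half-filament converges to Brownian motion in $\mathbb R^3$?
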